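\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ts}{\tilde s}
\newcommand{\tq}{\tilde q}

\title{\bfseries Adversarial Dueling Bandits: A Simpler Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Saha, Koren and Mansour that the optimal Borda regret in adversarial dueling bandits, with $K$ items and $T$ rounds, is $\tilde\Theta(K^{1/3}T^{2/3})$. For their Dueling-EXP3 algorithm, with its original parameters, we bound the expected regret by $4(K\log K)^{1/3}T^{2/3}$; the original constant was $6$. The proof needs neither a second-moment estimate nor a regret bound for exponential weights, because the uniform exploration in the algorithm cancels the higher-order terms of each update. We also prove a lower bound of $K^{1/3}T^{2/3}/64$, without Pinsker's inequality and without case analysis. Both arguments rest on the inequality $1+u\le e^u$. The high-probability guarantee follows from the same cancellation and one supermartingale.
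\end{abstract}

\section{Introduction}

In \emph{Dueling Bandits}~\cite{YBKJ}, a learner chooses two of $K$ items in each round and is told only which of them won a noisy comparison. Saha, Koren and Mansour~\cite{SKM} formulated the adversarial version, in which the winning probabilities change arbitrarily over time and items are judged by their Borda scores. Their main result is that the Dueling-EXP3 algorithm has expected regret at most $6(K\log K)^{1/3}T^{2/3}$, and that no algorithm can guarantee less than $\Omega(K^{1/3}T^{2/3})$.

Both of their proofs use standard bandit machinery. The upper bound imports the second-order regret inequality for exponential weights. It then needs four lemmas on the score estimates: their range, their mean, their mean under the sampling distribution, and their second moment. The lower bound first restricts how often the learner plays poor items. It then passes through total variation, Pinsker's inequality and Jensen's inequality, and treats short and long horizons separately. Most of these steps can be removed.

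\paragraph{Our contributions.}
The model, the algorithms and the shape of the hard instances are those of~\cite{SKM}. We contribute the following proofs.\footnote{Statement numbers refer to the October 2020 arXiv version of~\cite{SKM}. That paper also treats a separate fixed-gap model, which we do not revisit.}
\begin{itemize}
\item We prove the expected regret bound \cite[Theorem~2]{SKM} for the same algorithm and parameters, with a smaller constant (Theorem~\ref{thm:ub}). The key observation is that the mass $\gamma/K$ reserved for exploring an item covers the entire growth of its weight in one round. As a result, no quadratic term ever appears.
\item We derive the high-probability bound \cite[Theorem~7]{SKM} from the same observation, in the explicit form $13(K\log(K/\delta))^{1/3}T^{2/3}$ (Theorem~\ref{thm:whp}).
\item We prove the lower bound \cite[Lemma~14 and Theorem~16]{SKM} by applying $\log v\le v-1$ to a multiple of the likelihood ratio (Theorem~\ref{thm:lb}). The resulting inequality is linear, so it can simply be summed over the hard instances. It covers all randomized learners and all $T\ge K\ge3$ at once.
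\end{itemize}

\paragraph{Related work.}
Dueling-EXP3 has been adapted to linear preferences~\cite{Wu} and to multi-dueling feedback~\cite{Gajane}. The latter analysis keeps the second-order inequality and the second-moment lemma, and is in turn invoked by the recent best-of-both-worlds result~\cite{AGS}. Suk and Agarwal~\cite{SA} use an elimination method for the harder objective of dynamic Borda regret.

The potential function we use is that of EXP3, due to Auer, Cesa-Bianchi, Freund and Schapire~\cite{ACFS}, and their proof is the closest relative of our Lemma~\ref{lem:key}. They too use a bound on the product of an estimate and its sampling probability. They apply it after expanding the exponential, to control the quadratic term, whereas we use it to avoid the expansion. Our argument can also be read as a be-the-leader argument in the sense of~\cite{KV}.

Averaging over perturbations of one reference instance also goes back to~\cite{ACFS}. Instances in which information comes only from costly actions appear in~\cite{ACDK}, and the value $3/4$ in our construction is the one used in~\cite{Wu}. Garivier, M\'enard and Stoltz~\cite{GMS} shortened bandit lower bounds by changing measure directly on $[0,1]$-valued statistics, as we do; their minimax proof then applies Pinsker's inequality. Our replacement~\eqref{eq:change} is an elementary case of the Donsker--Varadhan variational inequality. Change-of-measure bounds that are linear in a divergence are also used in~\cite{FKQR}.

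\section{Problem Setup}

Let $K\ge2$. Before play begins, the environment chooses matrices $P_1,\dots,P_T\in[0,1]^{K\times K}$ with $P_t(i,j)+P_t(j,i)=1$ for all $i,j$. In round $t$ the learner picks $x_t,y_t\in[K]$ and sees $o_t\sim\mathrm{Ber}(P_t(x_t,y_t))$, the indicator that $x_t$ wins. The \emph{Borda score} and the \emph{regret} are
\[
b_t(i)=\frac1{K-1}\sum_{j\ne i}P_t(i,j),
\qquad
R_T=\sum_{t=1}^T\Big[b_t(i^*)-\tfrac12\big(b_t(x_t)+b_t(y_t)\big)\Big],
\]
where $i^*$ maximizes $\sum_t b_t(i)$. Note that $i^*$ is not random and that $R_T\le T$.

As in~\cite{SKM}, we also use the \emph{shifted score}
\[
s_t(i)=\frac1K\sum_{j\in[K]}P_t(i,j)=\frac{K-1}{K}\,b_t(i)+\frac1{2K}\in[0,1].
\]
If $R_T^s$ denotes the regret with $s_t$ in place of $b_t$, then $R_T=\frac K{K-1}R^s_T$. We write $\E_t$ for expectation given the first $t-1$ rounds. Logarithms are natural.

\section{General Adversarial Dueling Bandits}

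We bound the expected regret first, and then turn to the high-probability guarantee.

\subsection{The Dueling-EXP3 Algorithm}

Algorithm~\ref{alg} states both algorithms of~\cite{SKM}. The choice $\beta=0$ is Dueling-EXP3, and $\beta>0$ gives its high-probability variant.

\begin{algorithm}[ht]
\caption{\textbf{Dueling-EXP3}~\cite{SKM}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta>0$, $\gamma\in(0,1)$, $\beta\in[0,1)$. Set $w_1(i)=1$ for all $i$.
\FOR{$t=1,\dots,T$}
\STATE Let $W_t=\sum_i w_t(i)$, \ $\tq_t(i)=w_t(i)/W_t$, \ and \ $q_t(i)=(1-\gamma)\tq_t(i)+\gamma/K$.
\STATE Draw $x_t,y_t$ independently from $q_t$ and observe $o_t$.
\STATE For all $i$, set
\[
\ts_t(i)=\frac{\1(x_t=i)\,o_t}{K\,q_t(i)\,q_t(y_t)},\qquad
g_t(i)=\ts_t(i)+\frac{\beta}{q_t(i)},\qquad
w_{t+1}(i)=w_t(i)\,e^{\eta g_t(i)}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ub}
With $\beta=0$, $\eta=\big((\log K)/(T\sqrt K)\big)^{2/3}$ and $\gamma=\sqrt{\eta K}$, Algorithm~\ref{alg} satisfies
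\[
\E[R_T]\le\frac{2K}{K-1}(K\log K)^{1/3}T^{2/3}\le4(K\log K)^{1/3}T^{2/3}.
\]
\end{thm}

These parameters give $\gamma T=(\log K)/\eta=(K\log K)^{1/3}T^{2/3}$. If $\gamma\ge1$, the bound exceeds $T$ and holds however the learner plays, so we assume $\gamma<1$.

We use two facts about the estimates. The first follows from their definition, and the second from $q_t(y_t)\ge\gamma/K$:
\begin{equation}\label{eq:est}
\E_t[\ts_t(i)]=\sum_{j}\frac{q_t(i)q_t(j)P_t(i,j)}{Kq_t(i)q_t(j)}=s_t(i),
\qquad
0\le q_t(i)\ts_t(i)\le\frac1\gamma .
\end{equation}
The rest is a deterministic lemma about the weight update.

\begin{lem}\label{lem:key}
If $0\le\eta\,q_t(i)g_t(i)\le\gamma/K$ for all $t$ and $i$, then
\[
(1-\gamma)\sum_{t=1}^T g_t(i^*)\le\sum_{t=1}^T q_t^\top g_t+\frac{\log K}{\eta}.
\]
\end{lem}

\begin{proof}
Fix $t$ and put $z_i=\eta g_t(i)\ge0$. By hypothesis $\gamma/K\ge q_t(i)z_i$, so
\begin{equation}\label{eq:cancel}
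(1-\gamma)\tq_t(i)=q_t(i)-\frac\gamma K\le q_t(i)(1-z_i)\le q_t(i)e^{-z_i}.
\end{equation}
Using $\log v\le v-1$, then~\eqref{eq:cancel}, then $1-e^{-z}\le z$, we get
\[
(1-\gamma)\log\frac{W_{t+1}}{W_t}
\le\sum_i(1-\gamma)\tq_t(i)(e^{z_i}-1)
\le\sum_i q_t(i)(1-e^{-z_i})
\le\eta\,q_t^\top g_t .
\]
Sum over $t$, and use $W_1=K$ and $\log W_{T+1}\ge\eta\sum_t g_t(i^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Since $\eta/\gamma=\gamma/K$, the bound in~\eqref{eq:est} lets us apply Lemma~\ref{lem:key} to $g_t=\ts_t$. Taking expectations gives
\[
(1-\gamma)\sum_t s_t(i^*)\le\E\sum_t q_t^\top s_t+\frac{\log K}\eta .
\]
Both items are drawn from $q_t$, so $\E_t[s_t(x_t)]=\E_t[s_t(y_t)]=q_t^\top s_t$. As $s_t(i^*)\le1$, it follows that
\[
\E[R^s_T]\le\gamma T+\frac{\log K}\eta=2(K\log K)^{1/3}T^{2/3}.
\]
Multiplying by $K/(K-1)$ completes the proof.
\end{proof}

To see why no stability term is needed, note that $W_{t+1}\ge W_t$, so~\eqref{eq:cancel} implies $q_t\ge(1-\gamma)\tq_{t+1}$ in every coordinate. Up to the factor $1-\gamma$, the learner already plays the distribution that it will compute only \emph{after} seeing the outcome of the round.

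\subsection{High Probability Regret Analysis}\label{sec:whp}

Lemma~\ref{lem:key} does not require unbiased estimates. It therefore also covers the bonus $\beta/q_t(i)$, which~\cite{SKM} adopt from EXP3.P~\cite{ACFS}.

\begin{thm}\label{thm:whp}
Let $\delta\in(0,1)$. With $\gamma=2\big(K\log(K/\delta)/T\big)^{1/3}$, $\beta=\gamma/K$ and $\eta=\gamma^2/(2K)$, Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\[
R_T\le13\big(K\log(K/\delta)\big)^{1/3}T^{2/3}.
\]
\end{thm}

If $\gamma>1/2$, the bound again exceeds $T$ and holds for any play. Otherwise, we replace the expectation in the previous proof by a concentration step. The complete proof is in Appendix~\ref{app:whp}, and the other theorems do not depend on it.

\section{Lower Bounds}

We first prove a bound for a given perturbation size $\epsilon$, and then choose $\epsilon$.

\begin{lem}\label{lem:lb}
Let $K\ge3$, $T\ge1$ and $\epsilon\in(0,0.1]$. For every learner, possibly randomized, there is a constant sequence of preference matrices on which
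\[
\E[R_T]\ge\Big(\frac6{\epsilon T}+\frac{384\,\epsilon^2}K\Big)^{-1}
=\Omega\big(\min(\epsilon T,K/\epsilon^2)\big).
\]
\end{lem}

\begin{proof}
Call the first $n=\lceil K/2\rceil\ge2$ items \emph{good} and the others \emph{bad}. In instance $0$, a good item beats a bad one with probability $3/4$, and all other duels are fair. Instance $m\in[n]$ differs only in that $m$ beats each bad item with probability $3/4+\epsilon$. Write $\E^m$ for expectation in instance $m$, and let $\rho$ be the largest expected regret over these $n+1$ instances.

\emph{Regret.} Let $N$ be the number of duels between a good and a bad item. Let $f_m$ be the fraction of the $2T$ selections $x_1,y_1,\dots,x_T,y_T$ that differ from $m$, so that $\sum_{m=1}^n f_m\ge n-1\ge n/2$.

In instance $0$, all good items are optimal, and they lead the bad ones in Borda score by $\frac K{4(K-1)}\ge\frac14$. Passing to instance $m$ raises the score of $m$ by $\epsilon\lfloor K/2\rfloor/(K-1)\ge\epsilon/2$ and raises no other score. Hence
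\begin{equation}\label{eq:cost}
\rho\ge\frac18\,\E^0[N],
\qquad
\rho\ge\frac{\epsilon T}2\,\E^m[f_m]\quad(m\in[n]).
\end{equation}

\emph{Likelihood ratios.} Let $L_m$ be the probability of the transcript $(x_t,y_t,o_t)_{t\le T}$ in instance $m$, divided by its probability in instance $0$. The same transcripts are possible in both instances, so $\E^m[h]=\E^0[L_mh]$ for every function $h$ of the transcript.

The learner's selection probabilities cancel in $L_m$. What remains is a factor $1+4\epsilon/3$ for each win of $m$ over a bad item, and a factor $1-4\epsilon$ for each loss to one. Thus each of the $N$ duels contributes one term to $\sum_m\log(1/L_m)$. Given the past and the chosen pair, the mean of this term in instance $0$ is
\[
\frac34\log\frac3{3+4\epsilon}+\frac14\log\frac1{1-4\epsilon}
\le\frac{-3\epsilon}{3+4\epsilon}+\frac{\epsilon}{1-4\epsilon}
=\frac{16\epsilon^2}{3-8\epsilon-16\epsilon^2}
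\le8\epsilon^2 .
\]
Therefore $\sum_m\E^0[\log L_m]\ge-8\epsilon^2\,\E^0[N]\ge-64\epsilon^2\rho$.

\emph{Change of measure.} Apply $v-1\ge\log v$ to $v=L_m(1+f_m)$. By concavity, $\log(1+f)\ge f\log2\ge\frac23f$ for $f\in[0,1]$, so
\begin{equation}\label{eq:change}
\E^m[f_m]=\E^0\big[L_m(1+f_m)-1\big]\ge\E^0[\log L_m]+\tfrac23\,\E^0[f_m].
\end{equation}
Summing over $m\in[n]$ and using~\eqref{eq:cost} gives
\[
\frac{2n\rho}{\epsilon T}\ge-64\epsilon^2\rho+\frac n3 .
\]
The lemma follows on multiplying by $3/n$ and using $n\ge K/2$.
\end{proof}

\paragraph{Lower bound for the general adversarial setup.}
Since the environment knows $K$ and $T$, it may choose $\epsilon$ to make the two terms in Lemma~\ref{lem:lb} of the same order.

\begin{thm}\label{thm:lb}
Let $T\ge K\ge3$. For every learner there is a sequence of preference matrices on which $\E[R_T]\ge K^{1/3}T^{2/3}/64$.
\end{thm}

\begin{proof}
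Take $\epsilon=0.1\,(K/T)^{1/3}\le0.1$ in Lemma~\ref{lem:lb}. The sum in parentheses equals $(60+3.84)\,K^{-1/3}T^{-2/3}$.
\end{proof}

\section{Conclusion and Future Scopes}

We reproved the upper and lower bounds of Saha, Koren and Mansour for general adversarial dueling bandits. The upper bound comes down to the cancellation~\eqref{eq:cancel}, and the lower bound to the linear inequality~\eqref{eq:change}. As in~\cite{SKM}, the two bounds differ by a factor of order $(\log K)^{1/3}$.

Lemma~\ref{lem:key} uses nothing specific to duels, but it does use nonnegative estimates. The linear and multi-dueling algorithms of~\cite{Wu,Gajane} work with signed estimates, and it would be interesting to know whether their analyses admit a similar cancellation.

\appendix
\section{Appendix for Section~\ref{sec:whp}}\label{app:whp}

The concentration step below is the standard proof of a Freedman-type inequality, as in~\cite{BLLRS}.

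\begin{proof}[Proof of Theorem~\ref{thm:whp}]
Assume $\gamma\le1/2$. Put $u_t=1/q_t(i^*)\ge1$ and
\begin{align*}
A_t&=q_t^\top\ts_t=\frac{o_t}{Kq_t(y_t)},\\
B_t&=(1-\gamma)\ts_t(i^*)+\tfrac12\big(s_t(x_t)+s_t(y_t)\big),\\
D_t&=A_t-B_t+(1-\gamma)s_t(i^*).
\end{align*}
By~\eqref{eq:est}, $0\le\eta q_t(i)g_t(i)\le\eta(1/\gamma+\beta)\le2\eta/\gamma=\gamma/K$, so Lemma~\ref{lem:key} applies. Since $q_t^\top g_t=A_t+\gamma$ and $1-\gamma\ge1/2$, it gives
\[
\sum_t\big[(1-\gamma)\ts_t(i^*)-A_t\big]\le\gamma T+\frac{\log K}\eta-\frac\beta2\sum_tu_t .
\]
The shifted regret in round $t$ equals $\gamma s_t(i^*)+D_t+(1-\gamma)\ts_t(i^*)-A_t$. Hence
\begin{equation}\label{eq:whp}
R_T^s\le2\gamma T+\frac{\log K}\eta+M,
\qquad\text{where}\quad
M=\sum_t\Big(D_t-\frac{\beta u_t}2\Big).
\end{equation}

It remains to bound $M$. We have $0\le A_t\le1/\gamma$ and $0\le B_t\le2u_t/\gamma$. By~\eqref{eq:est}, we also have $\E_t[A_t]\le1$, $\E_t[B_t]\le2$ and $\E_t[D_t]=0$. Thus $D_t\le2/\gamma$, and since $D_t$ is $A_t-B_t$ minus its conditional mean,
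\[
\E_t[D_t^2]\le\E_t[(A_t-B_t)^2]\le\E_t[A_t^2+B_t^2]\le\frac1\gamma+\frac{4u_t}\gamma\le\frac{5u_t}\gamma .
\]
Let $\lambda=\eta/5$, so that $\lambda D_t\le1$ and $5\lambda/\gamma=\beta/2$. Using $e^x\le1+x+x^2$ for $x\le1$,
\[
\E_t[e^{\lambda D_t}]\le1+\frac{5\lambda^2u_t}\gamma\le e^{\lambda\beta u_t/2}.
\]
As $u_t$ is determined by the first $t-1$ rounds, iterating gives $\E[e^{\lambda M}]\le1$. By Markov's inequality, $M\le5\log(1/\delta)/\eta$ with probability at least $1-\delta$. On this event, \eqref{eq:whp} yields
\[
R^s_T\le2\gamma T+\frac{5\log(K/\delta)}\eta
=2\gamma T+\frac{10K\log(K/\delta)}{\gamma^2}
=\frac{13}4\gamma T .
\]
Since $K/(K-1)\le2$, we conclude that $R_T\le\frac{13}2\gamma T=13\big(K\log(K/\delta)\big)^{1/3}T^{2/3}$.
\end{proof}

\end{document}
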